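# Two visits can replace monotonicity in ultra high-dimensional single-index models with time in the index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal studies often relate a repeated response to many baseline covariates through an unknown function of one index that also contains time. We determine for which links the index can be estimated in polynomial time at the rate of sparse linear regression when the covariate distribution is unknown. The link has a bounded Lipschitz derivative. The covariates are sub-Gaussian, and their one- and two-dimensional projections have bounded densities. The errors are independent of the covariates, with finite variance and any dependence within subjects.

Among nonconstant analytic links, one visit gives this rate exactly for the monotone ones. Two visits at fixed times give it exactly for the nonperiodic ones, apart from countably many values of the time coefficient. The positive results come from an algorithm using $O(n^2p)$ operations, with error constants that depend on the link and the time coefficient. The negative results hold for statistical query algorithms. Both follow from a criterion that applies to general single-index models with a vector response. Further visits allow a linear part whose covariates are not specified in advance.

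**KEYWORDS**

computational complexity, delay embedding, longitudinal data, single-index model, statistical query, variable selection

## 1 | INTRODUCTION

In many longitudinal studies the response is measured repeatedly, while a long list of covariates is measured once. The yeast cell cycle data analyzed by Green *et al.* (2021) are an example. Each gene has one vector of transcription factor binding scores and a short series of expression levels, and the aim is to find the factors that matter. The model fitted to these data has the form

$$Y_{ij}=h(\tau t_j+X_i^{\top}\delta)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}$$

where the link $h$ is unknown and $\delta\in\mathbb R^p$ has at most $s$ nonzero entries.

Green *et al.* show that their penalized generalized estimating equations have an approximate root with the oracle property, even for exponentially large $p$. The problem is not convex, so this leaves open whether a good estimator can be computed. In cross-sectional data the obstacle is serious. For every $k$ there are single-index models in which efficient statistical query algorithms need about $s^k$ observations (Damian *et al.*, 2024; Chen *et al.*, 2025).

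We show that placing time inside the index, as in (1), changes the answer. Each subject is seen at several points of the same curve. A single value $h(u)$ may come from many values of the index $u$, but the pair $h(u+\tau t_1),h(u+\tau t_2)$ usually comes from only one. This can be exploited even though the link, the error law and the covariate law are all unknown.

Under the regularity assumptions of Section 2.1, we obtain three results.

1. If no part of $h$ repeats under translation and $h'\neq0$ almost everywhere, then for almost every $\tau$ the means at two visits determine the index almost surely (Theorem 1).
2. If the vector of means determines the index and has nonzero derivative almost everywhere, a polynomial-time estimator has error $O_p(\sqrt{s\log p/n})$ once $n$ exceeds a multiple of $s\log p$ (Theorem 2).
3. If it does not determine the index, then for some covariate distributions efficient statistical query algorithms need at least order $s^2$ subjects (Theorem 3).

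For covariates with full support we give a second, weaker criterion, which is also necessary and sufficient.

Earlier computable estimators at the linear rate generally require a Gaussian or elliptical design, or a known design density, and they restrict the link (Plan and Vershynin, 2016; Yang *et al.*, 2017; Eftekhari *et al.*, 2021). Algorithms for general designs assume a monotone link and have slower guaranteed rates (Kakade *et al.*, 2011; Dai *et al.*, 2022). Theory for general links and designs concerns solutions of nonconvex problems (Radchenko, 2015; Green *et al.*, 2021; Cui *et al.*, 2024), as does the separation of linear from index covariates by Lian and Liang (2016). Cornacchia *et al.* (2025) show that randomly shifting a Gaussian design makes index models easy. Here the design may be chosen after the visit times, and a shift alone is not enough.

Recovering a state from delayed observations is the idea of Takens (1981). Barański *et al.* (2020) give an almost sure version for typical observation functions, and Sontag (2002) treats fixed analytic systems with generic experiments. Theorem 1 is a result of this kind for a fixed link. To our knowledge, its computational consequence and the two criteria are new.

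## 2 | MODEL

### 2.1 | Partially linear single-index models with time in the index

Subjects are independent and identically distributed. The times $t_1,\dots,t_m$ are distinct, fixed and common to all subjects. Besides (1) we consider

$$Y_{ij}=h(\tau t_j+X_i^{\top}\delta)+X_i^{\top}\beta+\epsilon_{ij}. \tag{2}$$

We normalize $\|\delta\|=1$ and $\beta^\top\delta=0$, where $\|\cdot\|$ is the Euclidean norm. The second condition is automatic when the index and the linear part use different covariates. That division need not be known.

In model (1) put $R_i=(Y_{ij})_{j\le m}$, and in model (2) put $R_i=(Y_{ij}-Y_{i1})_{2\le j\le m}$. In both cases

$$R_i=H(X_i^\top\delta)+e_i\in\mathbb R^d. \tag{3}$$

We call $H$ the *profile*. Model (1) has the *level profile* $H(u)=(h(u+\tau t_j))_{j\le m}$. Model (2) has the *difference profile* $H(u)=(h(u+\tau t_j)-h(u+\tau t_1))_{2\le j\le m}$.

Fix $B\ge1$. Let $\mathcal F$ consist of the differentiable functions $F$ on $\mathbb R$ for which $\|F(0)\|$, $\sup\|F'\|$ and the Lipschitz constant of $F'$ are at most $B$. We assume the following.

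**(A1)** $H$ and $h(\tau t_1+\cdot)$ belong to $\mathcal F$, and $m,\|\beta\|\le B$. Each of $\delta,\beta$ has at most $s$ nonzero entries.

**(A2)** For all orthonormal $u,v\in\mathbb R^p$, $E\exp\{(u^\top X)^2/B\}\le2$, and both $u^\top X$ and $(u^\top X,v^\top X)$ have densities bounded by $B$.

**(A3)** The error vector is independent of $X$ and has mean zero, and $E\|\epsilon\|^2+E\|e\|^2\le B$.

We impose no linearity condition in the sense of Li (1991), and no model for the within-subject correlation. Some statements also use a full-support condition, in which $\Phi_2$ is the standard normal measure on $\mathbb R^2$.

**(A4)** There is a fixed positive function $\pi$ on $(0,1]$ such that $P\{(u^\top X,v^\top X)\in S\}\ge\pi(\Phi_2(S))$ for all orthonormal $u,v$ and all Borel sets $S$ with $\Phi_2(S)>0$.

### 2.2 | What repeated visits reveal about the index

Null sets refer to Lebesgue measure. We need two definitions.

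A profile is **resolving** on a closed interval if, outside a null subset of the interval, it is one-to-one and $H'\ne0$. If no interval is named, we mean $\mathbb R$.

A point $c$ is a **fold** of $H$ if, for every Borel set $S$, the set $\{u<c:H(u)\in S\}$ is null exactly when $\{u>c:H(u)\in S\}$ is null. Informally, the two halves of the profile trace the same curve.

Constant functions count as periodic.

**Theorem 1.** ***(Resolution by repeated visits)*** *Let $h$ be continuously differentiable.*

*(i) Let $m\ge2$. Suppose $h'\ne0$ almost everywhere and $\{x:h(x+c)=h(x)\}$ is null for every $c\neq0$. Then the level profile is resolving for almost every $\tau$. If $h$ is real analytic and not periodic, it is resolving for all but countably many $\tau$.*

*(ii) Let $h$ be real analytic with $h'$ not periodic. If $m\ge4$, the difference profile is resolving for all but countably many $\tau$. If $m=3$, then for any $\tau\ne0$ and $t_1\neq t_2$ it is resolving for all but countably many $t_3$.*

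*(iii) Let $m\ge2$ and $\tau\ne0$. If $h'>0$ to the left of some $x_*$ and $h'<0$ to its right, the level profile is resolving. If $h$ has an isolated peak, meaning that $\sup_{|x-x_*|\ge\eta}h(x)<h(x_*)$ for all $\eta>0$, the level profile has no fold. The same conclusions hold if $-h$ satisfies these conditions.*

*(iv) If $m=1$ and $h$ is not monotone, the level profile is not one-to-one outside any null set. For any $m$, every point is a fold of the level profile if $h$ is periodic, and of the difference profile if $h'$ is periodic.*

All proofs are in the Appendix.

## 3 | ESTIMATION AND SELECTION IN ULTRA HIGH DIMENSION

Let $p\ge3$ and $r_n=\sqrt{s\log p/n}$. For $p\ge s^2$ this is the minimax rate in sparse linear regression (Raskutti *et al.*, 2011).

**Theorem 2.** ***(Linear regression rate in polynomial time)*** *Assume (A1)–(A3) and one of the following.*

*(I) $H$ is resolving on a fixed closed interval, possibly $\mathbb R$, that contains $X^\top\delta$ almost surely.*

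*(II) $H$ has no fold, and (A4) holds.*

*There is a constant $C$, depending only on $B$, $H$ and the interval or $\pi$, such that the following holds whenever $n\ge Cs\log p$. The algorithm of Section 4 uses $O(n^2p)$ arithmetic operations, and with probability at least $1-p^{-1}-Cn^{-1/4}$,*

$$\min_\pm\|\hat\delta\pm\delta\|\le Cr_n\qquad\text{and, in model (2),}\qquad\|\hat\beta-\beta\|\le Cr_n .$$

*The statement about $\hat\delta$ holds for model (3) with any $H\in\mathcal F$ satisfying (I) or (II), whether or not $H$ arises from time shifts.*

Suppose all nonzero coefficients have magnitude at least $\theta_{\min}$, and threshold the estimates at $\theta_{\min}/2$. At most $8C^2r_n^2/\theta_{\min}^2$ coefficients are then misclassified. This number is $o(s)$ if $\theta_{\min}\gg\sqrt{\log p/n}$. It is zero if $\theta_{\min}>3Cr_n$, in which case the index, linear and irrelevant covariates are all identified.

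In model (2), $\hat\delta$ uses only within-subject differences. Its guarantee therefore survives the addition of arbitrary subject effects, including ones that depend on $X_i$.

For the converse we use statistical queries (Feldman *et al.*, 2017). An algorithm adaptively submits functions $q(X,R)\in[0,1]$. If $q$ has mean $\mu$, the algorithm receives a value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This models access to averages over $n$ subjects.

Call a family of models, indexed by $p$ and $\delta$, **$k$-hard** if for every $a>0$ there is $c>0$ with the following property. Let $p\ge2s^2$ and $1\le n\le cs^k$, and take any randomized algorithm making at most $p^a$ queries. Then for some $s$-sparse unit vector $\delta$ and some valid answers, it achieves $\min_\pm\|\hat\delta\pm\delta\|<1/2$ with probability at most $1/p$.

**Theorem 3.** ***(Necessity)*** *In each part, $B$ and $\pi$ can be chosen independently of $p$ and $\delta$.*

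*(i) Suppose $H\in\mathcal F$ is not one-to-one outside any null set. Then model (3) is $2$-hard for a translate of $H$, standard normal errors, and designs satisfying (A2). If $H$ has a fold, the designs can also be made to satisfy (A4).*

*(ii) Let $k\ge2$ and $h(x)=\mathrm{He}_k(x)e^{-x^2}$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial. Model (1) with one visit at $t_1=0$ is $k$-hard for standard normal errors and designs satisfying (A2).*

*(iii) For any $k,m\ge2$ and $\tau\ne0$, there is a smooth compactly supported $h$ with an isolated peak for which model (1) is $k$-hard, with $X\sim N(0,I_p)$ and bounded errors that satisfy only $E(\epsilon\mid X)=0$.*

The translate in (i) only fixes the origin of the index, which affects neither definition in Section 2.2. Theorems 2 and 3 thus give two exact criteria for the linear rate, with necessity understood for statistical query algorithms.

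- Over designs satisfying (A2), a profile with $H'\neq0$ almost everywhere must be one-to-one outside a null set.
- Over designs satisfying (A2) and (A4), the profile must have no fold.

Combining the first criterion with Theorem 1 gives the classification of analytic links stated in the abstract.

When $H'\ne0$ almost everywhere, the obstacle in (i) and (ii) is purely computational, because exhaustive search still attains the rate $r_n$ (Appendix A.3). Part (iii) shows that (A3) cannot be weakened to the mean condition on which generalized estimating equations rest.

## 4 | ALGORITHM

### 4.1 | A branching search followed by local refinement

The algorithm first builds a short list of directions, one of which is near $\delta$. It then selects a direction by validation and refines it. Transforming the response jointly with an already fitted index is an idea from iterative methods for multi-index models (Damian *et al.*, 2025; Diakonikolas *et al.*, 2025). The refinement removes the link by pairwise differencing, as in Ahn and Powell (1993).

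Steps 1, 3 and 4 each use their own disjoint batches, of sizes $n_k=\lfloor n/(8k^2)\rfloor$ for $k=1,2,\dots$. Step 2 uses $\lfloor n/4\rfloor$ further subjects. Write $\mathcal S(x;\lambda)$ for coordinatewise soft thresholding of $x$ at level $\lambda$. If an operation is undefined, the output is arbitrary.

**Step 1 (list).** Enumerate $\mathbb Q^{d+1}$ as $\omega_1,\omega_2,\dots$, and start from $\mathcal L_0=\{0\}$. At level $k$, consider every $v\in\mathcal L_{k-1}$, $l\le k$, $\psi\in\{\cos,\sin\}$ and $\gamma\in\{\pm1,\pm\frac12,\dots,\pm\frac1k\}$. Let $\hat G$ be the mean over batch $k$ of

$$X_i\,\psi\{\omega_l^\top(R_i,X_i^\top v)\}.$$

Project $\mathcal S(v+\gamma\hat G;|\gamma|\lambda_k)$ onto the unit ball. Add all these vectors to $\mathcal L_{k-1}$ to form $\mathcal L_k$. Stop at the largest $K$ with $\prod_{k\le K}(1+4k^2)\le n^{1/4}$.

**Step 2 (validation).** Normalize the nonzero vectors of $\mathcal L_K$. Choose one of them, $v$, and a function $F\in\mathcal F_n$ to minimize the validation mean of $\|R_i-F(X_i^\top v)\|^2$.

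For the remaining steps, split batch $k$ into $M_k$ blocks of size $N=\lfloor n_k/M_k\rfloor$, and cut $\mathbb R$ into bins of length $b=1/N$. For a unit vector $v$, let $J_i$ be the midpoint of the bin containing $X_i^\top v$. Given a function $g$, compute in each block

$$\binom N2^{-1}\sum_{i<i'}\frac{1\{J_i=J_{i'}\}}{2b}\,(X_i-X_{i'})\,g(J_i)^\top(R_i-R_{i'}). \tag{4}$$

Let $\hat G_k(v,g,R)$ be the coordinatewise median over blocks.

**Step 3 (index).** For $k=T,T-1,\dots,1$, replace $v$ by

$$\mathcal S\{v+\gamma_0\hat G_k(v,F',R);\ \gamma_0\lambda_k\},$$

rescaled to unit length. The final value is $\hat\delta$.

**Step 4 (linear part).** In model (2), start from $\theta=0$. For $k=T,\dots,1$, replace $\theta$ by the projection of

$$\mathcal S\{\theta+\gamma_0\hat G_k(\hat\delta,1,Y_{\cdot1}-X^\top\theta);\ \gamma_0\lambda_k\}$$

onto $\{\theta:\theta^\top\hat\delta=0,\ \|\theta\|\le B\}$. The final value is $\hat\beta$.

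### 4.2 | Tuning parameters

Take

$$\lambda_k=C_0k^2\sqrt{\log p/n},\quad M_k=\lceil32k\log p\rceil,\quad\gamma_0=B^{-4},\quad T=\lceil\log^2(1/r_n)\rceil,$$

where $C_0$ is large and depends only on $B$. Let $\mathcal F_n$ consist of the quadratic splines in $\mathcal F$ whose knots and coefficients are rational and can together be encoded in $(\log_2n)/5$ bits. Then $|\mathcal F_n|\le2n^{1/5}$, and these increasing sets approximate each member of $\mathcal F$ locally uniformly.

The tuning uses $B$ and $s$, but not $h$, $\tau$ or any distribution. Step 2 compares at most $2n^{1/2}$ pairs. Each step therefore takes $O(n^2p)$ operations, counting a sine or cosine as one operation.

## 5 | EXAMPLES

**Example 1.** For the pulse $h(x)=e^{-x^2}$, the one-visit profile has a fold at the peak, so the problem is $2$-hard. With two visits and any $\tau\ne0$, order $s\log p$ subjects suffice for every design satisfying (A2).

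**Example 2.** For $h(x)=\mathrm{He}_k(x)e^{-x^2}$, efficient statistical query algorithms need order $s^k$ subjects with one visit. For all but countably many $\tau$, a second visit makes order $s\log p$ subjects sufficient on the same designs. Doubling the number of measurements can thus save an arbitrarily high power of $s$.

**Example 3.** The sine link has a fold for any number of visits. Suppose, however, that the index is confined to an interval of length at most $2\pi$ and that $\sin\{\tau(t_2-t_1)\}\neq0$. Then the level profile is resolving on that interval, and Theorem 2 applies. The range of the index therefore matters for cyclic responses.

**Example 4.** The exceptional set in Theorem 1(i) can be nonempty. The link $h(x)=\cos(\sqrt2x+\sin x)$ is analytic and not periodic. If every $\tau t_j$ is a multiple of $2\pi$, the level profile is a periodic function of $\sqrt2u+\sin u$, and every point is a fold.

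## 6 | DISCUSSION

Repeated measurements are usually valued for reducing variance. In model (1) they also change which links can be fitted efficiently. Under an unknown design, what matters is whether the vector of means determines the index. With one visit this forces monotonicity, while with two it typically holds for any link that does not repeat itself.

The results have several limits. The constant in Theorem 2 comes from compactness arguments, may be very large, and is not claimed to be uniform in $\tau$. The algorithm is designed for the proof and has not been tested numerically. Discrete covariates and binary responses are not covered. Theorem 3 concerns statistical query algorithms, and in parts (i) and (ii) the unknown design depends on $\delta$. We do not know whether three equally spaced visits suffice in Theorem 1(ii).

## APPENDIX: PROOFS

### A.1 | Proof of Theorem 1

Translating the argument of $H$ changes neither property, so take $t_1=0$. Adding visits preserves both being resolving and having no fold. We repeatedly use the fact that a nonzero analytic function on an interval has countably many zeros.

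**Part (i).** Put $a=\tau t_2$ and $O=\{h'\ne0\}$, which is open and has null complement. By the implicit function theorem,

$$\{(x,y)\in O^2:x\ne y,\ h(x)=h(y)\}$$

is a countable union of graphs $y=\sigma(x)$ over open intervals, with $\sigma(x)\ne x$. Call these maps branches. By hypothesis, $\sigma(x)-x$ takes each value only on a null set.

Suppose $u\ne v$, $H(u)=H(v)$ and $u,v,u+a,v+a\in O$. Then $v=\sigma(u)$ and $v+a=\tilde\sigma(u+a)$ for two branches, so

$$\sigma(u)-u=\tilde\sigma(u+a)-(u+a).$$

For fixed $u$, this holds only on a null set of $a$. By Fubini's theorem, for almost every $a$ it holds only on a null set of $u$, for all pairs of branches. Remove that set, and remove all $u$ with $u\notin O$ or $u+a\notin O$. On the remainder, $H$ is one-to-one and $H'\ne0$.

If $h$ is analytic and not periodic, the branches are analytic. Fix a point $x_\sigma$ in the domain of each. The function $a\mapsto h(x_\sigma+a)-h(\sigma(x_\sigma)+a)$ is not identically zero. Exclude its countably many zeros, for every $\sigma$. For any remaining $a$, the function $x\mapsto h(x+a)-h(\sigma(x)+a)$ is nonzero at $x_\sigma$, so it has countably many zeros. Hence $H$ is resolving.

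**Part (ii).** For $\tau\ne0$, the function $g(u,\tau)=h(u+\tau t_2)-h(u)$ is nonconstant in $u$, because $h'$ is not periodic. Thus $\partial_ug\ne0$ outside a countable set of $u$.

For $m=3$, repeat the preceding argument with the branches of $g(\cdot,\tau)$ and the function

$$h(x+a)-h(x)-h(\sigma(x)+a)+h(\sigma(x)),\qquad a=\tau t_3 .$$

It cannot vanish for all $a$, since $h'$ is not periodic.

For $m=4$, consider the triples $(u,v,\tau)$ with $\tau\ne0$, $u\ne v$, $g(u,\tau)=g(v,\tau)$ and $\partial_ug$ nonzero at both points. They form countably many analytic graphs $v=\sigma(u,\tau)$ over open rectangles, with $\sigma\ne u$ and $\sigma_u\ne0$. Subscripts $u$ and $\tau$ denote partial derivatives. Put

$$c_j(u,\tau)=h(u+\tau t_j)-h(\sigma+\tau t_j).$$

Then $H(u)=H(\sigma)$ exactly when $\Psi=\sum_j(c_j-c_1)^2$ vanishes.

It suffices to show that $\Psi\not\equiv0$ on each rectangle. Indeed, we can then choose $u_0$ with $\Psi(u_0,\cdot)\not\equiv0$ and exclude its countably many zeros. For every other $\tau$, $\Psi(\cdot,\tau)$ has countably many zeros.

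Suppose instead that all four $c_j$ equal one function $c$. Write $q_j=h'(\sigma+\tau t_j)$. Differentiate in $u$ and in $\tau$, and eliminate $h'(u+\tau t_j)$, to obtain

$$(\sigma_u-1)t_jq_j-\sigma_\tau q_j+c_ut_j-c_\tau=0,\qquad j=1,\dots,4.$$

If the four coefficients vanish identically, then $\sigma-u$ is a nonzero constant and $c$ is constant. This makes $h'$ periodic, which is excluded.

Hence the determinant with rows

$$\bigl(1,\ \tau t_j,\ h'(v+\tau t_j),\ \tau t_jh'(v+\tau t_j)\bigr),\qquad j=1,\dots,4,$$

vanishes on an open set of $(v,\tau)$, where we use $\sigma_u\ne0$. By analyticity it vanishes everywhere. Divide by $\prod_{i<j}(\tau t_j-\tau t_i)$ and let $\tau\to0$. The limit is a nonzero multiple of the Wronskian of $1,x,h'(v+x),xh'(v+x)$ at $x=0$. Therefore

$$3(h''')^2-2h''h^{(4)}\equiv0 .$$

On an interval where $h''\ne0$, this says that $|h''|^{-1/2}$ is affine. So $h''(x)(a_1x+a_0)^2=\pm1$ there, and hence on $\mathbb R$, which forces $a_1=0$. Then $h''$ is a nonzero constant and $g(\cdot,\tau)$ is one-to-one. This contradicts $\sigma\ne u$.

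**Part (iii).** Exchanging the two visits if necessary, let their shift be $a>0$. Suppose $x<y$, $h(x)=h(y)$ and $h(x+a)=h(y+a)$. Under the first hypothesis both pairs straddle $x_*$. Then $h(x+a)>h(x)=h(y)>h(y+a)$, a contradiction.

Under the second hypothesis, fix $c$ and choose $j$ with $x_*-\tau t_j\ne c$. Near $x_*-\tau t_j$, the coordinate $H_j$ exceeds its supremum over the opposite side of $c$. So $c$ is not a fold.

**Part (iv).** If $h$ is not monotone, an interval of values is attained at least twice. By Sard's theorem one of these values is regular. Thus $h$ maps two disjoint intervals diffeomorphically onto the same interval, which proves the first claim. In the other two cases the profile is periodic. ∎

### A.2 | Three lemmas

Assume the conditions of Theorem 2. Constants depend only on the quantities listed there.

There is $c_1>0$ such that

$$P\{\|H'(X^\top\delta)\|\ge c_1\}\ge c_1. \tag{5}$$

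In case (I), this follows from the tail and density bounds in (A2), because $H'\ne0$ almost everywhere on the interval. In case (II), $H$ is nonconstant, so $\|H'\|$ is bounded below on some interval and (A4) applies.

We use the following compactness argument twice. Take any sequence of admissible models, of any dimensions, and vectors $v$ with $\|v\|\le1$. In each model, choose a $p\times2$ matrix $Q$ with orthonormal columns, whose first column is $\delta$ and whose range contains $v$. Along a subsequence, $Q^\top v\to a\in\mathbb R^2$ and $Q^\top X$ converges weakly to some $Z=(Z_1,Z_2)$. All powers of $\|Q^\top X\|$ are uniformly integrable.

By the portmanteau theorem, $Z$ is sub-Gaussian, has a density, and satisfies (5) with $Z_1$ in place of $X^\top\delta$. In case (I), $Z_1$ lies in the given interval. In case (II), every compact set of positive measure has positive probability, so the density of $Z$ is positive almost everywhere.

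**Lemma 1.** *For every $\eta>0$ there are $\kappa>0$ and $l_0$ such that, in every admissible model and for all $\|v\|\le1$ with $\|v-\delta\|\ge\eta$,*

$$\max_{l\le l_0}\Bigl|E\bigl[X^\top(\delta-v)\exp\{\mathrm i\,\omega_l^\top(R,X^\top v)\}\bigr]\Bigr|\ge\kappa .$$

*Proof.* Otherwise there is a sequence along which the expectation tends to zero for every $l$. Pass to the limit above, and put $U=Z_1$ and $V=a^\top Z$. Since $a\ne(1,0)^\top$, we have $U\ne V$ almost surely.

By (A3), the characteristic function of $e$ factors out of the expectation. Its modulus is at least $1/2$ when $\|\omega\|^2\le1/B$. Thus

$$E\bigl[(U-V)\exp\{\mathrm i\,\omega^\top(H(U),V)\}\bigr]=0$$

for all small rational $\omega$. The left side is analytic in $\omega$, because $Z$ is sub-Gaussian and $H$ is Lipschitz. It therefore vanishes everywhere, and Fourier uniqueness gives

$$E\{U-V\mid H(U),V\}=0. \tag{6}$$

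In case (I), $U$ is almost surely a Borel function of $H(U)$. Then (6) gives $U=V$, a contradiction.

In case (II), the same contradiction arises if $V$ is a nonzero multiple of $U$. Otherwise $a_2\neq0$ or $a=0$. For almost every value $c$ of $V$, the conditional law of $U$ then has a density $f_c$ that is positive almost everywhere. By (6), we can choose such a $c$ for which the restrictions of $|u-c|f_c(u)\,du$ to $u<c$ and to $u>c$ have the same image under $H$. This makes $c$ a fold, a contradiction. ∎

**Lemma 2.** *For every $\eta>0$ there is $\eta'>0$ with the following property. Suppose $F\in\mathcal F$, $\|v\|=1$ and $E\|F(X^\top v)-H(X^\top\delta)\|^2\le\eta'$. Then, possibly after replacing $(\delta,H)$ by the equivalent pair $(-\delta,H(-\,\cdot))$,*

$$\|v-\delta\|\le\eta,\qquad E\|F'(X^\top\delta)-H'(X^\top\delta)\|^4\le\eta^4. \tag{7}$$

*Proof.* Take a sequence of counterexamples with $\eta'\to0$, and pass to the limit. By the Arzelà–Ascoli theorem, we may assume that the functions and their derivatives converge locally uniformly. The limit satisfies $F(a^\top Z)=H(Z_1)$ almost surely, with $\|a\|=1$.

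Two continuously differentiable functions have equal derivatives almost everywhere on the set where they agree. Since $Z$ has a density,

$$F'(a^\top Z)\,a^\top=H'(Z_1)\,(1,0)\quad\text{almost surely}.$$

By (5), $a=\pm(1,0)^\top$. After the change of sign, $F'(Z_1)=H'(Z_1)$ almost surely. Both quantities in (7) therefore tend to zero along the subsequence, a contradiction. ∎

**Lemma 3.** *If $\theta$ is $s$-sparse and $\|\hat x-x\|_\infty\le\lambda$, then $\|\mathcal S(\hat x;\lambda)-\theta\|\le\|x-\theta\|+2\lambda\sqrt s$.*

*Proof.* Off the support of $\theta$, the $l$th coordinate of the error is at most $|x_l|$ in magnitude. On the support it is at most $|x_l-\theta_l|+2\lambda$. ∎

### A.3 | Proof of Theorem 2

By increasing $C$ we may make $r_n$ as small as we wish, which also makes $n$ large.

**Accuracy of the averages.** Condition on all previously used batches. We claim that any one statistic $\hat G$ computed from batch $k$ satisfies

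$$\|\hat G-G\|_\infty\le\lambda_k\quad\text{with probability at least }1-p^{-3k}, \tag{8}$$

where $G$ is the expectation of the corresponding mean or of (4). In Step 1 this is the sub-Gaussian tail bound, since $n_k\lambda_k^2\ge C_0^2k^2(\log p)/16$.

For Step 3, fix a coordinate $l$ and put $\xi=(1+|X_l|)(1+\|H(X^\top\delta)\|)$, where $X_l$ is the $l$th covariate. Then $E\xi^4\le C$. The $l$th coordinate of the kernel in (4) is bounded in magnitude by

$$Cb^{-1}1\{J_i=J_{i'}\}\,\xi_i\xi_{i'}(1+\|e_i\|)(1+\|e_{i'}\|).$$

Let $P_I\le Bb$ be the probability that $X^\top v$ lies in bin $I$. By (A3) and Hölder's inequality, the second moment of the kernel is at most

$$Cb^{-2}\sum_IP_I^2E(\xi^4\mid I)\le C/b.$$

The second moment of its conditional expectation given one subject is at most

$$Cb^{-2}\sum_IP_I^3E(\xi^4\mid I)\le C.$$

The variance of the U-statistic is thus at most $C/N+C/(N^2b)\le C/N$, with constants depending only on $B$. The same calculation applies in Step 4, because $\|\theta\|\le B$.

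For $k\le T$ and small $r_n$, we have $N\ge cn/(k^3\log p)\ge2$. By Chebyshev's inequality, each block estimates the coordinate within $\lambda_k$ with probability at least $3/4$. The median fails with probability at most $e^{-M_k/8}\le p^{-4k}$, and a union bound gives (8).

We use (8) once per batch. The total failure probability is at most $3\sum_kp^{-3k}\le1/p$.

**Step 1 finds a nearby direction.** Fix $\eta_1>0$, and take $\kappa,l_0$ from Lemma 1 for this value. Choose an integer $k_0\ge\max(l_0,2B/\kappa)$. At a level $k\ge k_0$, let $v$ be the member of $\mathcal L_{k-1}$ closest to $\delta$, and suppose $\|v-\delta\|\ge\eta_1$.

One of the available statistics has $|(\delta-v)^\top G|\ge\kappa/2$. Also $\|G\|^2\le B$ by (A2). With the appropriate sign of $\gamma=\pm1/k_0$,

$$\|v+\gamma G-\delta\|^2\le\|v-\delta\|^2-\frac{\kappa}{k_0}+\frac{B}{k_0^2}\le\|v-\delta\|^2-\frac\kappa{2k_0}.$$

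Since $\|v-\delta\|\le2$, the distance falls by at least $\kappa/(8k_0)$. By (8) and Lemma 3, estimation and thresholding add at most $2C_0k^2r_n/k_0$. Projection onto the unit ball adds nothing.

Put $k_1=k_0+\lceil32k_0/\kappa\rceil$. For small $r_n$ we have $K\ge k_1$, and the net decrease is at least $\kappa/(16k_0)$ at every such level $k\le k_1$. Hence $\mathcal L_K$ contains a vector within $\eta_1$ of $\delta$.

**Step 2 selects a nearby direction.** Subtract $\|R_i\|^2$ from the validation criterion. Each summand then has bounded variance. Its mean is $E\|F(X^\top v)-H(X^\top\delta)\|^2$, up to a constant common to all candidates.

By Chebyshev's inequality, all the averages are within $n^{-1/8}$ of their means, with probability at least $1-Cn^{-1/4}$. If $\eta_1$ is small and $n$ is large, some candidate has arbitrarily small risk, by the approximation property of $\mathcal F_n$ and (A2). So does the selected pair. By Lemma 2, for any prescribed $\eta>0$, the selected pair satisfies (7) once $r_n$ is small enough.

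**Step 3 contracts.** Fix an iteration with current unit vector $v$. Put $\Delta=\delta-v$, and suppose $\|\Delta\|\le\eta$. For vector-valued functions $f,g$ of one subject, define

$$\langle f,g\rangle=\sum_I\frac{P_I^2}{b}\operatorname{tr}\operatorname{Cov}(f,g\mid X^\top v\in I).$$

This form is positive semidefinite and satisfies $\langle f,f\rangle\le BE\|f\|^2$. It vanishes if either argument is a function of $J$. The expectation $G$ of (4) satisfies

$$u^\top G=\langle F'(J)X^\top u,\ H(X^\top\delta)\rangle\qquad\text{for all }u\in\mathbb R^p.$$

Write $H(X^\top\delta)=H(J)+F'(J)X^\top\Delta+\rho$. Since $H,F\in\mathcal F$,

$$\|\rho\|\le Bb(1+|X^\top\Delta|)+2B(X^\top\Delta)^2+\|(H'-F')(X^\top\delta)\|\,|X^\top\Delta|.$$

Define the symmetric matrix $A$ by $u^\top Au=\langle F'(J)X^\top u,F'(J)X^\top u\rangle$. By (7), (A2) and the Cauchy–Schwarz inequality,

$$0\preceq A\preceq B^4I_p,\qquad\|G-A\Delta\|\le C(b+\eta\|\Delta\|). \tag{9}$$

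Now let $u$ be a unit vector orthogonal to $v$. Given $X^\top v\in I$, the density of $X^\top u$ is at most $Bb/P_I$, so its variance is at least $P_I^2/(12B^2b^2)$. Hence

$$u^\top Au\ge\frac1{12B^2}\sum_IP_I\,\|F'(x_I)\|^2\,(P_I/b)^3, \tag{10}$$

where $x_I$ is the midpoint of $I$. We bound the last two factors separately.

First, $E\|F'(J)-H'(X^\top\delta)\|\le C(\eta+b)$. For small $\eta$ and $b$, (5) and Markov's inequality give $P\{\|F'(J)\|\ge c_1/2\}\ge3c_1/4$.

Second, use (A2) to choose a constant $L$ with $P(|X^\top v|>L)\le c_1/8$. The bins with $P_I/b<c_1/\{16(L+1)\}$ then have total probability at most $c_1/4$.

It follows from (10) that $u^\top Au\ge c_0$, where $c_0>0$ does not depend on $\eta$.

Since $\gamma_0=B^{-4}$, we get $\|(I_p-\gamma_0A)u\|^2\le(1-\gamma_0c_0)\|u\|^2$ for every $u\perp v$. The component of $\Delta$ along $v$ has length $\|\Delta\|^2/2$. Together with (9), this gives

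$$\|v+\gamma_0G-\delta\|\le\{(1-\gamma_0c_0)^{1/2}+C\eta\}\|\Delta\|+Cb .$$

By (8) and Lemma 3, estimation and thresholding add at most $Ck^2r_n$. Also $b\le Ck^3r_n^2\le Ck^2r_n$. For the final rescaling, a vector $x$ with $\|x-\delta\|\le1/2$ satisfies

$$\bigl\|x/\|x\|-\delta\bigr\|\le\|x-\delta\|/\|x\|^{1/2}\le\|x-\delta\|(1+\|x-\delta\|).$$

Fix $\eta$ small, and then take $r_n$ small, noting that $T^2r_n\to0$ as $r_n\to0$. For a constant $c>0$, the updated vector $v^+$ satisfies

$$\|v^+-\delta\|\le(1-c)\|v-\delta\|+Ck^2r_n\le\eta. \tag{11}$$

The argument therefore applies at every iteration, and

$$\|\hat\delta-\delta\|\le(1-c)^T\eta+Cr_n\sum_{k\ge1}k^2(1-c)^{k-1}\le Cr_n .$$

**Step 4 contracts.** Use the same form with $v=\hat\delta$, and define $A_0$ by $u^\top A_0u=\langle X^\top u,X^\top u\rangle$. The argument for (10), with $F'$ replaced by $1$, gives $u^\top A_0u\ge c\|u\|^2$ for $u\perp\hat\delta$. Also $0\preceq A_0\preceq B^2I_p$.

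The nonlinear term in $Y_{\cdot1}$ is within $C(b+r_n)$ in $L^2$ of a function of $J$. Hence

$$\|G-A_0(\beta-\theta)\|\le C(b+r_n).$$

Since $|\beta^\top\hat\delta|\le Cr_n$, both the component of $\beta-\theta$ along $\hat\delta$ and the distance from $\beta$ to the constraint set are at most $Cr_n$. Lemma 3 and the nonexpansiveness of projection give

$$\|\theta^+-\beta\|\le(1-c)\|\theta-\beta\|+Ck^2r_n.$$

Iterating yields $\|\hat\beta-\beta\|\le Cr_n$. ∎

**Remark on exhaustive search.** After Step 1, conditions (I) and (II) enter only through (5), which holds whenever $H'\ne0$ almost everywhere. Replace the list by an $\eta_1$-net of the $s$-sparse unit vectors, and replace $\mathcal F_n$ by a fixed, sufficiently fine finite subset of $\mathcal F$. There are then at most $\exp(Cs\log p)$ candidates. Medians of means over order $s\log p$ blocks estimate all their criteria within $Cr_n$, with probability at least $1-1/p$. The rest of the proof is unchanged, so this search attains the rate $r_n$.

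### A.4 | Proof of Theorem 3

We use the hidden-direction construction of Diakonikolas *et al.* (2017) and the correlation argument of Feldman *et al.* (2017). Let $\varphi$ be the standard normal density.

**Lemma 4.** *Let $(U,R)$ have a square-integrable density $L$ with respect to the product of $N(0,1)$ and the law of $R$. Suppose $E\{\mathrm{He}_l(U)\mid R\}=0$ for $1\le l<k$. Put $X=\delta U+(I_p-\delta\delta^\top)W$, with $W\sim N(0,I_p)$ independent of $(U,R)$. Then the laws $P_\delta$ of $(X,R)$ are $k$-hard.*

*Proof.* Under a reference law $P_0$, let $X\sim N(0,I_p)$ be independent of $R$. Then $L_\delta=dP_\delta/dP_0=L(X^\top\delta,R)$. Put $\chi=E_0L_\delta^2$. Expanding $L$ in Hermite polynomials gives

$$\bigl|E_0(L_\delta-1)(L_{\tilde\delta}-1)\bigr|
=\Bigl|\sum_{l\ge k}\frac{(\delta^\top\tilde\delta)^l}{l!}E\bigl[E\{\mathrm{He}_l(U)\mid R\}^2\bigr]\Bigr|
\le\chi|\delta^\top\tilde\delta|^k .$$

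Fix a large integer $D$. Choose $c$ so small that $1\le n\le cs^k$ implies $s\ge2D$ and $4n\chi(D/s)^k\le1$.

Take a prime $\ell\in[p/(2s),p/s]$, so that $\ell\ge s$ and $\ell\ge\sqrt{p/2}$. Identify $s\ell$ coordinates with $\{1,\dots,s\}\times\mathbb F_\ell$. For each polynomial over $\mathbb F_\ell$ of degree at most $D$, let $\delta$ be the normalized indicator of its graph. This gives $\ell^{D+1}$ sparse unit vectors whose pairwise inner products lie in $[0,D/s]$.

Fix a query $q$, with means $\mu_0$ and $\mu_\delta$. Call $\delta$ *exposed* if $\mu_0$ is not a valid answer under $P_\delta$. For such a $\delta$,

$$\operatorname{Var}_0q\le\mu_0(1-\mu_0)\le\mu_\delta(1-\mu_\delta)+|\mu_\delta-\mu_0|\le2n(\mu_\delta-\mu_0)^2 .$$

Suppose $M\ge1$ vectors are exposed. Sum the identities $\mu_\delta-\mu_0=E_0\{(q-\mu_0)(L_\delta-1)\}$ with suitable signs, and apply the Cauchy–Schwarz inequality. This gives

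$$\frac{M^2}{2n}\le\chi M+\chi M^2(D/s)^k,$$

so $M\le4n\chi\le s^k\le p^{k/2}$.

Fix the algorithm's random seed, and answer every query by $\mu_0$. These answers are valid for all but $p^{a+k/2}$ of the vectors. The resulting output is at distance less than $1/2$ from at most one of them, up to sign.

Under $P_\delta$, answer by $\mu_0$ whenever this is valid, and truthfully otherwise. Averaged over the seed and over $\delta$, the success probability is at most $(p^{a+k/2}+1)/\ell^{D+1}$. This is at most $1/p$ when $D$ is large. ∎

For parts (i) and (ii), we construct $U$ with a density $w\varphi$ satisfying

$$0\le w(u)\le Ce^{-u^2}, \tag{12}$$

and set $R=H(U)+e$ with $e\sim N(0,I_d)$. The density of $X$ relative to $N(0,I_p)$ is $w(x^\top\delta)$. It is bounded, so (A2) holds for a suitable $B$.

To check square integrability, let $f_u$ be the density of $N(H(u),I_d)$, and let $f=Ef_U$. Partition $\mathbb R$ into unit intervals $I$, and put $f_I=E(f_U\mid U\in I)$ whenever $P(U\in I)>0$. For $u\in I$, Jensen's inequality gives

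$$\int f_u^2/f_I\le\sup_{v\in I}\exp\{\|H(u)-H(v)\|^2\}\le e^{B^2}.$$

Since $f\ge P(U\in I)f_I$,

$$\chi=E\Bigl\{w(U)\int f_U^2/f\Bigr\}\le e^{B^2}\sum_I\sup_Iw<\infty .$$

**Part (i).** For $c\in\mathbb R$, let $\nu_-$ and $\nu_+$ be the images under $H$ of the measure

$$|u-c|\,e^{-(u-c)^2}\varphi(u-c)\,du$$

restricted to $u<c$ and to $u>c$.

If these were mutually singular for every rational $c$, then outside one null set $H(u)$ would determine $1\{u>c\}$ for all rational $c$. It would thus determine $u$, contrary to the hypothesis. So their common part $\nu=\nu_-\wedge\nu_+$ is nonzero for some $c$. If $H$ has a fold, take $c$ to be that fold. Translate $H$ so that $c=0$, and set

$$w(u)\propto e^{-u^2}\,\frac{d\nu}{d\nu_\pm}(H(u))\qquad\text{for }\pm u>0 .$$

Then (12) holds. For every bounded $\psi$, the contributions of the two half-lines to $E\{U\psi(H(U))\}$ cancel. Hence $E(U\mid R)=0$, and Lemma 4 applies with $k=2$.

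At a fold, $\nu_-$ and $\nu_+$ are equivalent, so $w>0$ almost everywhere. For $\alpha\in(0,1]$, choose $z(\alpha)>0$ such that $\{w<z(\alpha)\}$ has standard normal measure at most $\alpha/2$. An event of $N(0,I_p)$-probability $\alpha$ then has design probability at least $\alpha z(\alpha)/2$. This gives (A4).

**Part (ii).** The zeros $x_1,\dots,x_k$ of $h$ are simple, and they are the Gauss–Hermite nodes. For small $y_0$, $h$ has smooth local inverses $x_i(y)$ on $|y|\le y_0$, with disjoint ranges.

Let $a_i(y)$ be the integral against $\varphi$ of the $i$th Lagrange polynomial for the nodes $x_1(y),\dots,x_k(y)$. These weights sum to one. They are positive at $y=0$, and hence for $|y|\le y_0$ after reducing $y_0$.

Draw $y$ uniformly from $[-y_0,y_0]$, and set $U=x_i(y)$ with probability $a_i(y)$. The density of $U$ is bounded and compactly supported, so (12) holds. Given $h(U)=y$, every polynomial of degree less than $k$ has its standard normal expectation. Lemma 4 applies.

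**Part (iii).** Let $U\sim N(0,1)$, and consider the $mk$ linear constraints

$$E\{\mathrm{He}_l(U)\,h(U+\tau t_j)\}=0,\qquad0\le l<k,\quad j\le m. \tag{13}$$

Their kernels $\mathrm{He}_l(x-\tau t_j)\varphi(x-\tau t_j)$ are linearly independent on $[0,1]$. They therefore have a dual system of smooth functions supported in $[0,1]$.

Take a smooth compactly supported bump with a unique positive maximum, and translate it far to the right. Add a combination of the dual functions to enforce (13). The correction tends uniformly to zero as the translation grows, so the resulting $h$ has an isolated peak.

Put $M=m\sup|h|$, and let

$$P(Y=y\mid U)=2^{-m}\Bigl\{1+M^{-2}\sum_jy_jh(U+\tau t_j)\Bigr\},\qquad y\in\{-M,M\}^m .$$

Then $E(Y_j\mid U)=h(U+\tau t_j)$, and the errors are bounded. By (13), $Y$ is uniformly distributed, $L\le2$, and $E\{\mathrm{He}_l(U)\mid Y\}=0$ for $1\le l<k$. Lemma 4 applies, with $X\sim N(0,I_p)$. ∎
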